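# An elementary proof of the convexity criteria for measures of statistical association

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borgonovo et al. (2025) study measures of association obtained by averaging a separation between the law of a response and its conditional laws. They work on Polish spaces, with separations that are convex and lower semicontinuous in the second argument. They show that zero-independence is equivalent to strictness and that, when the maximal value is finite, max-functionality is equivalent to strict convexity on Dirac masses. We give a short, self-contained proof of both equivalences under the same hypotheses. Three of the four implications take a few lines each. The fourth rests on Kellerer's lemma about sets that no coupling charges, and we show that a special case of this lemma is unavoidable. Only $G_\delta$ sets are needed. For these we derive the lemma from the parallelogram law and the compactness of the set of couplings, without transport duality or the capacitability theorem.

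**Keywords:** convexity, couplings, max-functionality, statistical association, zero-independence

## 1 Introduction

A measure of association is easiest to interpret when its extreme values have an exact meaning. Two requirements of this kind go back to the postulates of Rényi (1959):

(i) *Zero-independence*: the measure vanishes exactly when $Y$ and $X$ are independent.

(ii) *Max-functionality*: the measure is maximal exactly when $Y$ is a measurable function of $X$.

Both have been verified for coefficients built on ranks (Chatterjee, 2021), kernels (Deb et al., 2020) and optimal transport (Borgonovo et al., 2024; Wiesel, 2022). Borgonovo et al. (2025) give a common explanation. Among measures generated by a convex, lower semicontinuous separation between probability laws, (i) is equivalent to a condition called strictness. When the maximal value is finite, (ii) is equivalent to strict convexity on Dirac masses. These are their Theorems 2.9 and 2.12, which we regard together as the main theorem. Siburg (2026) discusses them for spectral dependence measures.

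The difficulty lies in one implication: max-functionality must produce a single null set outside which strict convexity holds for *every* pair of points. The natural tool is a lemma of Kellerer (1984), by which a Borel set charged by no coupling can be removed by deleting null sets from the marginals. Kellerer obtains it from his duality theory. The simplest proof we know is the direct one of Beiglböck et al. (2012, Appendix A). It uses the isomorphism theorem for measure spaces, a greedy construction on grids, Komlós's lemma and Choquet's capacitability theorem.

We prove the main theorem (Theorem 2.3) without these tools. A tilt of the law of $X$ settles zero-independence. Two conditionally independent copies of $Y$, a device familiar from Deb et al. (2020) and Azadkia and Chatterjee (2021), settle the sufficiency of strict convexity on Dirac masses. For its necessity, we observe that lower semicontinuity makes the offending pairs a $G_\delta$ set, and we prove Kellerer's lemma for such sets in three short steps (Lemma 2.5).

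The proofs of Borgonovo et al. (2025) are in an online supplement that was not available to us, and our arguments for the three easy implications may overlap with theirs. We can nevertheless identify what any proof has to accomplish: Proposition 3.1 shows that the main theorem implies Kellerer's lemma for symmetric $G_\delta$ sets off the diagonal. We therefore compare our argument with existing proofs of that lemma. All our proofs are in Appendix A.

## 2 Convexity and the extreme values of association

Section 2.1 fixes the notation and states the theorem. Section 2.2 presents the two lemmas behind the proof and traces the origin of their ideas.

### 2.1 Separation measurements and the main theorem

Let $\mathsf Y$ be a Polish space, and give the set $\mathscr P(\mathsf Y)$ of Borel probability measures the weak topology. The following definitions are those of Borgonovo et al. (2025), stated for one marginal law at a time.

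**Definition 2.1** A **separation measurement** is a map $\zeta:\mathscr P(\mathsf Y)\times\mathscr P(\mathsf Y)\to(-\infty,+\infty]$ such that, for every $\nu$, the function $\zeta(\nu,\cdot)$ is lower semicontinuous and vanishes at $\nu$. It is **convex** if each $\zeta(\nu,\cdot)$ is midpoint convex on the laws concentrated on $\operatorname{supp}\nu$.

Fix $\nu\in\mathscr P(\mathsf Y)$. Put $S=\operatorname{supp}\nu$ and $F=\zeta(\nu,\cdot)$, regarded as a function on $\mathscr P(S)$. A *pair* consists of a random variable $Y\sim\nu$ and a random variable $X$ with values in some Polish space, on a common probability space. We write $\mu$ for the law of $X$ and $\nu_x$ for the conditional law of $Y$ given $X=x$. Since $\nu(S)=1$, we may take $\nu_x\in\mathscr P(S)$. The measure of association and its candidate maximum are

$$\xi(Y,X)=\int F(\nu_x)\,\mu(\mathrm dx),\qquad \mathbb M=\int F(\delta_y)\,\nu(\mathrm dy).$$

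For convex $\zeta$, both integrals exist in $(-\infty,+\infty]$ by Lemma 2.4 below. For $y,z\in S$, set

$$a(y,z)=F\big(\tfrac12\delta_y+\tfrac12\delta_z\big),\qquad b(y,z)=\tfrac12F(\delta_y)+\tfrac12F(\delta_z).$$

Convexity gives $a\le b$, with equality on the diagonal.

**Definition 2.2** A convex separation measurement is

1. **strict at $\nu$** if $\tfrac12\rho_1+\tfrac12\rho_2=\nu$ and $F(\rho_1)+F(\rho_2)=0$ together imply $\rho_1=\rho_2$;
2. **strictly convex on Dirac masses at $\nu$** if there is a $\nu$-null set $N$ such that $a(y,z)<b(y,z)$ for all distinct $y,z\in S\setminus N$.

**Theorem 2.3** (Borgonovo et al., 2025). *Let $\zeta$ be a convex separation measurement and $\nu\in\mathscr P(\mathsf Y)$.*

1. *(Range). Every pair satisfies $0\le\xi(Y,X)\le\mathbb M$. The value is $0$ if $X$ and $Y$ are independent, and it is $\mathbb M$ if $Y=g(X)$ almost surely for a Borel map $g$.*
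2. *(Zero-independence). Every pair with $\xi(Y,X)=0$ is independent if and only if $\zeta$ is strict at $\nu$.*
3. *(Max-functionality). Suppose that $\mathbb M<\infty$. Every pair with $\xi(Y,X)=\mathbb M$ satisfies $Y=g(X)$ almost surely for some Borel $g$ if and only if $\zeta$ is strictly convex on Dirac masses at $\nu$.*

Letting $\nu$ vary gives Theorems 2.9, 2.10 and 2.12 of the original article. In particular, if $\zeta$ is strict and $Y$ is not constant, then $\mathbb M=\xi(Y,Y)>0$. The separation may take the value $+\infty$, and no continuity or compactness is assumed.

### 2.2 Two lemmas

The first lemma is classical.

**Lemma 2.4** (Jensen's inequality). *If $\zeta$ is a convex separation measurement, then $F$ is bounded below on $\mathscr P(S)$. Moreover, $F(\mathbb E R)\le\mathbb E F(R)$ for every random element $R$ of $\mathscr P(S)$, where $(\mathbb ER)(A)=\mathbb E[R(A)]$.*

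The second is used only for the necessity in part 3. Let $\Pi(\nu,\nu)$ be the set of *couplings*, that is, of laws on $S^2$ with both marginals equal to $\nu$.

**Lemma 2.5** (Kellerer's lemma for $G_\delta$ sets). *Let $S$ be a Polish space, $\nu\in\mathscr P(S)$, and $E\subset S^2$ a countable intersection of open sets. If $\gamma(E)=0$ for every $\gamma\in\Pi(\nu,\nu)$, then some $\nu$-null Borel set contains at least one coordinate of each point of $E$.*

Our proof streamlines that of Beiglböck et al. (2012), and the ideas have the following sources.

- We measure a set by its cheapest fractional cover, as they do, following a suggestion of Balka and Elekes.
- We use a quadratic cost, as in the modulus of Fuglede (1957). Its continuity along increasing unions is well known; see Ambrosio et al. (2015).
- Our exchange argument is a grid-free form of their greedy construction. Both reflect the fact that the endpoints of a maximal matching meet every edge of a graph.
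- Our nested selection is the idea underlying the theorem of Choquet (1959). For a $G_\delta$ set it reduces to one induction.

Table 1 shows what is saved.

**Table 1.** Two proofs of the null-set lemma

| | Beiglböck et al. (2012) | Lemma 2.5 |
|---|---|---|
| Sets treated | Borel | $G_\delta$, which suffices here |
| Preliminary reduction | Measure isomorphism with $[0,1]$ | None |
| Increasing unions | Komlós's lemma | Parallelogram law |
| From covers to couplings | Greedy choice on finer and finer grids | One exchange in an optimal coupling |
| Passage to a closed subset | Capacity axioms and Choquet's theorem | One induction |

## 3 Two complements

Neither result in this section is needed for Theorem 2.3. The first shows that the work done in Lemma 2.5 is inherent in the theorem.

**Proposition 3.1** (The null-set lemma is unavoidable). *Let $E\subset\mathsf Y^2$ be a symmetric $G_\delta$ set disjoint from the diagonal. There is a bounded convex separation measurement such that, for every $\nu$:*

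1. *distinct $y,z\in S$ satisfy $a(y,z)=b(y,z)$ exactly when $(y,z)\in E$;*
2. *if no coupling in $\Pi(\nu,\nu)$ charges $E$, then max-functionality holds at $\nu$.*

*Consequently, part 3 of Theorem 2.3 implies the assertion of Lemma 2.5 for $E$.*

The second concerns information monotonicity, the subject of Theorems 2.5 and 2.6 of Borgonovo et al. (2025). Let $\mathscr P_\nu$ be the set of laws bounded above by a multiple of $\nu$.

**Proposition 3.2** (Information monotonicity). *Let $\zeta$ be a separation measurement and $Y\sim\nu$.*

1. *If $\zeta$ is convex and $\mathcal G\subset\mathcal H$ are $\sigma$-algebras of events, then $\mathbb EF(\mathbb P_{Y|\mathcal G})\le\mathbb EF(\mathbb P_{Y|\mathcal H})$. In particular, $\xi(Y,g(X))\le\xi(Y,X)$ for Borel $g$.*
2. *Conversely, suppose that $F$ is finite on $\mathscr P_\nu$ and that the last inequality holds for all pairs in which $X$ takes finitely many values. Then $F$ is convex on $\mathscr P_\nu$. It is convex on $\mathscr P(S)$ if, in addition, each $\rho\in\mathscr P(S)$ is a weak limit of laws $\rho_n\in\mathscr P_\nu$ with $F(\rho_n)\to F(\rho)$.*

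**Remark 3.3** The finiteness assumption in part 2 is absent from the printed Theorem 2.6, but it cannot be dropped. Identify laws on $\{0,1\}$ with numbers in $[0,1]$. Put $\zeta(q,p)=-(p-q)^2$ for $p\le q$, and $\zeta(q,p)=+\infty$ for $p>q$. Conditional probabilities average to $q$, so $\xi$ equals $0$ under independence and $+\infty$ otherwise. Thus $\xi$ is monotone, although $\zeta(q,\cdot)$ is not convex for $0<q<1$. This does not affect Theorem 2.3, where convexity is a hypothesis.

## 4 Conclusions

For convex separation measurements, the criteria for zero-independence and, when $\mathbb M<\infty$, for max-functionality reduce to Jensen's inequality and one statement about couplings. Lower semicontinuity restricts that statement to $G_\delta$ sets, where it has an elementary proof. We have not revisited the continuity and estimation results of Borgonovo et al. (2025).

## Appendix A: Proofs

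Besides basic measure theory, we use two textbook facts.

**(F1)** A proper, convex, lower semicontinuous function on a Hausdorff locally convex space is the supremum of its continuous affine minorants (Ekeland & Temam, 1976, Chapter I, Proposition 3.1).

**(F2)** On a Polish space, $\Pi(\nu,\nu)$ is weakly compact, and $\gamma\mapsto\gamma(C)$ is upper semicontinuous for closed $C$. These follow from Prokhorov's theorem and the portmanteau theorem (Billingsley, 1999, Chapter 1).

### A.1 Proof of Lemma 2.4

Midpoint convexity gives the convexity inequality for dyadic weights, and lower semicontinuity extends it to all weights. The set $\mathscr P(S)$ is closed and convex in the space of finite signed measures, with the topology induced by $C_b(S)$. Extend $F$ by $+\infty$ and apply (F1). Constants can be absorbed into test functions on $\mathscr P(S)$, so there is a nonempty $\Phi\subset C_b(S)$ with

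$$F(\rho)=\sup_{\varphi\in\Phi}\int\varphi\,\mathrm d\rho,\qquad\rho\in\mathscr P(S).$$

Any one $\varphi\in\Phi$ shows that $F$ is bounded below. For each $\varphi\in\Phi$ we have $\int\varphi\,\mathrm d(\mathbb ER)=\mathbb E\int\varphi\,\mathrm dR\le\mathbb EF(R)$. Take the supremum over $\varphi$. ∎

### A.2 Proof of Lemma 2.5

Call a Borel function $u:S\to[0,1]$ a *cover* of $A\subset S^2$ if $u(y)+u(z)\ge1$ for all $(y,z)\in A$. Let $c(A)$ be the infimum of $\|u\|^2=\int u^2\,\mathrm d\nu$ over all covers of $A$. The function $c$ is monotone and at most $1$.

*Step 1. If $A_k\uparrow A$, then $A$ has a cover $u$ with $\|u\|^2=s:=\sup_kc(A_k)$.*

Choose covers $u_k$ of $A_k$ with $\|u_k\|^2\le c(A_k)+1/k$. For $j<k$, the function $\frac12(u_j+u_k)$ covers $A_j$. Hence

$$\|u_j-u_k\|^2=2\|u_j\|^2+2\|u_k\|^2-4\big\|\tfrac12(u_j+u_k)\big\|^2\le4\big(s+\tfrac1j-c(A_j)\big),$$

which tends to $0$ as $j\to\infty$. Thus $(u_k)$ converges in $L^2(\nu)$, and almost everywhere along a subsequence. Let $u$ be the pointwise upper limit of that subsequence. Then $\|u\|^2=s$. Each point of $A$ lies in $A_k$ for all large $k$, so $u$ covers $A$.

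It follows that $c(A_k)\uparrow c(A)$. Taking a constant sequence shows that the infimum defining $c$ is attained.

*Step 2. For every open $U\subset S^2$, some coupling $\gamma$ satisfies $\gamma(\overline U)\ge c(U)/2$.*

By (F2), some coupling $\gamma$ maximizes $\gamma(\overline U)$. Call the maximum $m$. We may assume $m<1$. Let $\rho_1,\rho_2$ be the marginals of the restriction of $\gamma$ to $S^2\setminus\overline U$. Then

$$\gamma|_{\overline U}+\frac{\rho_1\otimes\rho_2}{1-m}$$

is also a coupling, so maximality forces $(\rho_1\otimes\rho_2)(U)=0$. Being open, $U$ therefore misses $\operatorname{supp}\rho_1\times\operatorname{supp}\rho_2$. This means that the indicator of $S\setminus(\operatorname{supp}\rho_1\cap\operatorname{supp}\rho_2)$ covers $U$. Each $\rho_i\le\nu$ has mass $1-m$, so $\nu(\operatorname{supp}\rho_i)\ge1-m$. Hence $c(U)\le2m$.

*Step 3. Conclusion.*

If $c(E)=0$, Step 1 gives a cover $u$ of $E$ with $\|u\|=0$, and $\{u>0\}$ is the required null set. Suppose instead that $c(E)>\alpha>0$. Write $E=\bigcap_{n\ge1}G_n$ with $G_n$ open. Each $G_n$ is the increasing union of the open sets

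$$V_{n,k}=\{p\in S^2:\operatorname{dist}(p,S^2\setminus G_n)>1/k\},\qquad k\ge1,$$

whose closures lie in $G_n$.

Start with $U_0=S^2$, and suppose that $U_{n-1}$ is open with $c(E\cap U_{n-1})>\alpha$. The sets $E\cap U_{n-1}\cap V_{n,k}$ increase to $E\cap U_{n-1}$. By Step 1 we can choose $k$ so that $U_n:=U_{n-1}\cap V_{n,k}$ satisfies $c(E\cap U_n)>\alpha$.

The sets $\{\gamma\in\Pi(\nu,\nu):\gamma(\overline{U_n})\ge\alpha/2\}$ are decreasing, compact by (F2), and nonempty by Step 2. Let $\gamma$ belong to all of them. Since $\overline{U_n}\subset G_n$,

$$\gamma(E)\ge\gamma\Big(\bigcap_n\overline{U_n}\Big)=\lim_n\gamma(\overline{U_n})\ge\alpha/2,$$

contrary to the hypothesis. ∎

### A.3 Proof of Theorem 2.3

**Part 1.** The measure $\eta=\int\nu_x\otimes\nu_x\,\mu(\mathrm dx)$ is a coupling. The mean of $\nu_X$ is $\nu$, and $\nu_x$ is the mean of $\frac12\delta_y+\frac12\delta_z$ under $\nu_x\otimes\nu_x$. Two applications of Lemma 2.4 give

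$$0=F(\nu)\le\xi(Y,X)\le\int a\,\mathrm d\eta\le\int b\,\mathrm d\eta=\mathbb M.\tag{A.1}$$

Under independence, $\nu_X=\nu$ almost surely and $\xi(Y,X)=0$. If $Y=g(X)$, then $\nu_X=\delta_Y$ almost surely and $\xi(Y,X)=\mathbb M$.

**Part 2, sufficiency.** Let $\zeta$ be strict at $\nu$ and $\xi(Y,X)=0$. Given a Borel set $B$, put $h=\mathbf 1_B-\mu(B)$. Both $(1\pm h)\mu$ are probability measures. The laws

$$\nu^\pm=\int\nu_x\,(1\pm h(x))\,\mu(\mathrm dx)$$

have midpoint $\nu$. Convexity, and Lemma 2.4 applied under $(1\pm h)\mu$, give

$$0\le F(\nu^+)+F(\nu^-)\le2\,\xi(Y,X)=0.$$

Strictness yields $\nu^+=\nu^-$. This says that $\mathbb P(X\in B,Y\in A)=\mu(B)\nu(A)$ for every Borel $A$. As $B$ is arbitrary, the pair is independent.

**Part 2, necessity.** Suppose that distinct laws $\rho_1,\rho_2$ have midpoint $\nu$ and satisfy $F(\rho_1)+F(\rho_2)=0$. Take $X$ uniform on $\{1,2\}$ and $\nu_x=\rho_x$. This pair is dependent, and $\xi(Y,X)=0$.

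**Part 3, sufficiency.** Let $N$ be as in Definition 2.2, and let $\xi(Y,X)=\mathbb M<\infty$. By (A.1), $a=b$ holds $\eta$-almost everywhere. Being a coupling, $\eta$ is concentrated on $(S\setminus N)^2$, where $a=b$ only on the diagonal. So $\nu_x\otimes\nu_x$ is concentrated on the diagonal for $\mu$-almost every $x$.

For such $x$, the support of $\nu_x$ is a single point, and we write $\nu_x=\delta_{g(x)}$. We can take $g$ Borel, because $y\mapsto\delta_y$ is a homeomorphism of $S$ onto a closed subset of $\mathscr P(S)$. Then $Y=g(X)$ almost surely.

**Part 3, necessity.** Suppose that $\zeta$ is not strictly convex on Dirac masses at $\nu$. Since $a\le b$,

$$E:=\{(y,z)\in S^2:y\ne z,\ a(y,z)=b(y,z)\}=\{y\ne z\}\cap\bigcap_{q\in\mathbb Q}\big(\{b\le q\}\cup\{a>q\}\big).$$

Both $a$ and $b$ are lower semicontinuous. Thus $\{b\le q\}$ is closed, $\{a>q\}$ is open, and $E$ is a $G_\delta$ set. By assumption, no null set contains a coordinate of every point of $E$. Lemma 2.5 therefore provides a coupling $\gamma$ with $\gamma(E)>0$.

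Let $(Y_1,Y_2)\sim\gamma$, and let $I$ be an independent uniform element of $\{1,2\}$. Define

$$Y=Y_I,\qquad X=\begin{cases}(Y_1,Y_2)&\text{if }(Y_1,Y_2)\in E,\\(Y,Y)&\text{otherwise.}\end{cases}$$

Then $Y\sim\nu$, and the two cases can be told apart from $X$ because $E$ misses the diagonal. In both cases, the conditional law of $Y$ given $X=(y,z)$ is $\frac12\delta_y+\frac12\delta_z$. Since $a=b$ on $E$ and on the diagonal,

$$\xi(Y,X)=\mathbb E\,a(X)=\mathbb E\,b(X)=\mathbb E\,F(\delta_Y)=\mathbb M.$$

With probability $\gamma(E)>0$, however, $\nu_X$ is not a Dirac mass. So $Y$ is not a function of $X$, and max-functionality fails. ∎

### A.4 Proofs of the complements

*Proof of Proposition 3.1.* Let $\Delta$ be the diagonal, and write $E\cup\Delta=\bigcap_{n\ge1}G_n$ with $G_n$ open and symmetric. The function $w=\sum_n2^{-n}\mathbf 1_{\mathsf Y^2\setminus G_n}$ is bounded, symmetric and upper semicontinuous. It is nonnegative and vanishes exactly on $E\cup\Delta$. Set

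$$D(\rho)=\max_{\gamma\in\Pi(\rho,\rho)}\int w\,\mathrm d\gamma,\qquad\zeta(\nu,\rho)=D(\nu)-D(\rho).$$

Mixing couplings shows that $D$ is concave. If $\rho_n\to\rho$, the maximizers for $\rho_n$ form a tight family whose limit points lie in $\Pi(\rho,\rho)$, so $D$ is upper semicontinuous. Hence $\zeta$ is a bounded convex separation measurement.

We have $D(\delta_y)=0$ and $D(\frac12\delta_y+\frac12\delta_z)=w(y,z)$. Thus $b-a=w$, which proves part 1. Next, let $\xi(Y,X)=\mathbb M$. By (A.1), $\eta$ is concentrated on $E\cup\Delta$. If no coupling charges $E$, then $\eta(\Delta)=1$, and $Y$ is a function of $X$ as in Section A.3. This proves part 2.

In that case Theorem 2.3 gives a null set $N$ such that $E$ misses $(S\setminus N)^2$. Then $N\cup(\mathsf Y\setminus S)$ contains a coordinate of each point of $E$. ∎

*Proof of Proposition 3.2.* Conditionally on $\mathcal G$, the random measure $\mathbb P_{Y|\mathcal H}$ has mean $\mathbb P_{Y|\mathcal G}$. Apply Lemma 2.4 to its conditional law and take expectations to obtain part 1.

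For part 2, let $\rho_1,\rho_2\le C\nu$ with $C\ge1$. Put

$$\rho=\tfrac12(\rho_1+\rho_2),\qquad\varepsilon=\frac1{2C},\qquad\sigma=\frac{\nu-\varepsilon\rho}{1-\varepsilon}\in\mathscr P_\nu.$$

Let $X$ take three values with probabilities $\varepsilon/2,\varepsilon/2,1-\varepsilon$, and let the conditional laws of $Y$ be $\rho_1,\rho_2,\sigma$. Merging the first two values cannot increase $\xi$. Cancelling the finite term $(1-\varepsilon)F(\sigma)$ gives $F(\rho)\le\frac12F(\rho_1)+\frac12F(\rho_2)$.

Under the additional assumption, approximation and lower semicontinuity extend this inequality to all $\rho_1,\rho_2\in\mathscr P(S)$. In both cases, midpoint convexity gives convexity as in Section A.1. ∎

## References

Ambrosio L., Di Marino S., & Savaré G. (2015). On the duality between $p$-modulus and probability measures. *Journal of the European Mathematical Society*, 17(8), 1817–1853.

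Azadkia M., & Chatterjee S. (2021). A simple measure of conditional dependence. *Annals of Statistics*, 49(6), 3070–3102.

Beiglböck M., Léonard C., & Schachermayer W. (2012). A general duality theorem for the Monge–Kantorovich transport problem. *Studia Mathematica*, 209(2), 151–167. Our references are to the version arXiv:0911.4347.

Billingsley P. (1999). *Convergence of probability measures* (2nd ed.). Wiley.

Borgonovo E., Figalli A., Ghosal P., Plischke E., & Savaré G. (2025). Convexity and measures of statistical association. *Journal of the Royal Statistical Society Series B*. https://doi.org/10.1093/jrsssb/qkaf018

Borgonovo E., Figalli A., Plischke E., & Savaré G. (2024). Global sensitivity analysis via optimal transport. *Management Science*. https://doi.org/10.1287/mnsc.2023.01796

Chatterjee S. (2021). A new coefficient of correlation. *Journal of the American Statistical Association*, 116(536), 2009–2022.

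Choquet G. (1959). Forme abstraite du théorème de capacitabilité. *Annales de l'Institut Fourier*, 9, 83–89.

Deb N., Ghosal P., & Sen B. (2020). Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.

Ekeland I., & Temam R. (1976). *Convex analysis and variational problems*. North-Holland.

Fuglede B. (1957). Extremal length and functional completion. *Acta Mathematica*, 98, 171–219.

Kellerer H. G. (1984). Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 67, 399–432.

Rényi A. (1959). On measures of dependence. *Acta Mathematica Academiae Scientiarum Hungaricae*, 10, 441–451.

Siburg K. F. (2026). Dependence measures as spectral risk measures. arXiv:2611.20028.

Wiesel J. C. W. (2022). Measuring association with Wasserstein distances. *Bernoulli*, 28(4), 2816–2832.
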